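# Complexity of the Minimum Changeover Cost Arborescence Problem with Random Colors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a rooted digraph with colored arcs, we want a spanning arborescence that changes color as rarely as possible. Galbiati, Gualandi, Traversi and Baumann proved that this problem is hard to approximate when an adversary chooses the colors, and they tested their algorithms on bidirected graphs colored at random. We ask how much better an algorithm can do when the graph is arbitrary but each arc independently receives one of $k\ge2$ equally likely colors, with $k$ fixed. We first prove that, unless NP = RP, no polynomial algorithm attains any finite ratio with probability $1/2$ on all bidirected graphs of degree $O(\log n)$. Under the same assumption, we then show that the best ratio of expected costs on digraphs of in-degree at most $\Delta$ and unrestricted out-degree is $(k/(k-1))^{\Delta^2\pm O(\Delta)}$. Breadth-first search, which ignores the colors, attains the upper bound. Finally, with no complexity assumption, we exhibit bidirected graphs of bounded degree on which, for almost all colorings, branching on variables needs $2^{\Omega(n)}$ nodes, even after $\Omega(n)$ rounds of the constraint multiplication that those authors use to strengthen their formulation.

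*Keywords:* changeover cost, random colors, hardness of approximation, Sherali–Adams hierarchy, branch-and-bound

## 1. Introduction

The Minimum Changeover Cost Arborescence problem (MinCCA), introduced in [3] and developed by Galbiati, Gualandi, Traversi and Baumann [4], is posed on a digraph $G=(N,A)$ with $n$ nodes, a root $r$, and a coloring $c:A\to C=\{1,\dots,k\}$. There are no loops or parallel arcs, and every node is reachable from $r$. In a spanning arborescence $T$ rooted at $r$, the *color of a node* $v\neq r$ is the color of the arc entering it. An arc $(v,w)$ of $T$ with $v\ne r$ is a *change* if its color differs from that of $v$. The cost $d(T)$ is the number of changes, and $opt$ is the minimum cost.

These are the *uniform* costs of [4], and they satisfy the triangle inequality. Any other fixed cost matrix with zero diagonal and positive entries elsewhere affects our results only by constant factors. The number $k\geq 2$ is fixed, all constants may depend on it, and we write
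$$q=1-\frac1k,\qquad \lambda=\frac1q=\frac{k}{k-1}.$$

Under standard complexity assumptions, [4] rules out a ratio of $n^{1/3-\varepsilon}$ with three colors and a ratio of $o(\log n)$ with two, for suitable costs and bounded degrees. Gözüpek, Shalom, Voloshin and Zaks [7] ruled out every polynomial-time computable ratio for the general problem, and studied cases with bounded costs, degrees and numbers of colors. Parameterized and planar versions are treated in [6]. These reductions all prescribe the colors of the arcs.

The experiments in [4] use inputs of another kind. A graph from a library is made *bidirected*, by replacing each edge with two opposite arcs, and every arc is colored at random. The worst-case theorems leave open whether, on inputs generated in this way, a better heuristic could have a good guarantee, or a stronger formulation could close the gaps.

We therefore let $G$ be arbitrary and draw the colors independently and uniformly from $C$. An *algorithm* sees both $G$ and $c$, runs in polynomial time, may be randomized, and returns a spanning arborescence $T$. On a class of digraphs it has

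- *average ratio* $\rho$ if $\mathbb E[d(T)]\le\rho\,\mathbb E[opt]$ for every $G$ in the class;
- *typical ratio* $\rho$ if $\Pr[d(T)\le\rho\cdot opt]\ge1/2$ for every $G$ in the class.

In Section 2 we prove two results, assuming NP ≠ RP. No finite typical ratio is attainable on bidirected graphs of logarithmic degree. On digraphs of large in-degree $\Delta$, neither ratio can be below $\lambda^{\Delta^2-O(\Delta)}$. Section 3 shows that breadth-first search has average ratio $\lambda^{\Delta^2+O(\Delta)}$, so looking at the colors cannot improve the leading term of the exponent. Section 4 gives an unconditional lower bound for the linear formulation of [4] and its higher-order strengthenings. Section 5 lists what remains open.

To our knowledge these are the first hardness results for MinCCA with random colors. The closest work concerns other problems. Bennett, Reichman and Shinkar [1] show that several NP-hard problems stay hard after random deletions, and Gamarnik, Goldberg and Weber [5] study independent sets with random weights on arbitrary graphs of bounded degree. Our first reduction shares with [1] the use of large, completely joined sets to withstand randomness. Section 4 transfers a known hierarchy lower bound through a local reduction, in the manner of Tulsiani [13], and uses the halving argument of Pudlák and Impagliazzo [10].

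## 2. Complexity

Since we cannot prescribe any color, we encode satisfiability by a constraint that treats all colors alike: a given set of nodes must carry all $k$ of them. Both reductions start from this encoding.

### 2.1. The starting problem

A *formula* is a conjunction of clauses, each on three distinct variables. It is *$B$-bounded* if each variable occurs in at least one and at most $B$ clauses. It is *$\varepsilon_0$-far* if every assignment falsifies at least a fraction $\varepsilon_0$ of the clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable 5-bounded formulas from $\varepsilon_0$-far ones [2, Proposition 2.1.2]. We describe the constructions for arbitrary constants $B$ and $\varepsilon_0$, since Section 4 needs other values.

Given a $B$-bounded formula, we construct a hypergraph $H=(V,E)$.

- For each variable $\xi$ there are nodes $\xi,\bar\xi,\xi^*$, a set $Q_\xi$ of $k-2$ further nodes, and the edge $\{\xi,\bar\xi\}\cup Q_\xi$.
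- For each clause $\Gamma$ there is a set $P_\Gamma$ of $k-1$ new nodes. There is an edge $P_\Gamma\cup\{\xi^*\}$ for each variable $\xi$ of $\Gamma$, and an edge $e_\Gamma$ consisting of $P_\Gamma$ and the three literals of $\Gamma$.

Put $m=|E|$, $h=k+2$ and $\varepsilon=\varepsilon_0/(7B)$. Every edge has at most $h$ nodes, every node lies in at most $B+3$ edges, and $|V|\le hm$. An edge is *deficient* under a labeling $\varphi:V\to C$ if some color does not appear on it.

An assignment $\sigma$ defines a labeling $\varphi_\sigma$. True literals and the nodes $\xi^*$ get color 1, and false literals get color 2. Each $Q_\xi$ gets the colors $3,\dots,k$ and each $P_\Gamma$ the colors $2,\dots,k$, in a fixed order.

**Lemma 1.** *The only edges deficient under $\varphi_\sigma$ are the edges $e_\Gamma$ of clauses falsified by $\sigma$. If the formula is $\varepsilon_0$-far, every labeling leaves at least $\varepsilon m$ edges deficient.*

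*Proof.* The first statement follows from the definition of $\varphi_\sigma$. For the second, given $\varphi$, declare $\xi$ true if $\varphi(\xi)=\varphi(\xi^*)$.

Suppose that the four edges of $\Gamma$ and the three edges of its variables are not deficient. Then $P_\Gamma$ misses exactly one color $a$. The three nodes $\xi^*$ have color $a$, and so does some literal of $\Gamma$. If this literal is $\xi$, then $\xi$ is true. If it is $\bar\xi$, then $\varphi(\xi)\neq a$, because the $k$ nodes of $\{\xi,\bar\xi\}\cup Q_\xi$ have distinct colors, and so $\xi$ is false. In both cases $\Gamma$ is satisfied.

Each deficient edge thus accounts for at most $B$ false clauses. The claim follows because there are at least $m/7$ clauses. □

Each of our reductions builds a digraph $G$ from $H$ in polynomial time. It also designates, for every coloring of $G$, a polynomial-time computable set of *exceptional* edges of $H$. The following properties will hold, with $\eta$ depending on the parameters of the reduction.

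- **(R1)** The edges are exceptional independently, each with probability at most $\varepsilon/8$.
- **(R2)** If the formula is $\varepsilon_0$-far, then $opt\ge Y$ for every coloring, where $Y$ is $\varepsilon m/2$ minus the number of exceptional edges.
- **(R3)** If the formula is satisfiable, then $\mathbb E[opt]\le\eta m$.

By (R1) and Hoeffding's inequality,
$$\Pr[Y\ge\varepsilon m/4]\ \ge\ 1-\exp(-\varepsilon^2m/32).\tag{1}$$

**Lemma 2.** *Apply such a reduction to the NP-hard problem above. If, for all sufficiently large satisfiable formulas, an algorithm returns $d(T)<\varepsilon m/4$ with probability at least $2/5$, then* NP = RP. *This is the case if it has average or typical ratio $\rho$ on the constructed digraphs, with $\rho\eta\le\varepsilon/40$.*

*Proof.* Draw the colors, run the algorithm, and accept if $d(T)<Y$. By (R2) a far formula is never accepted. By (1) a large satisfiable formula is accepted with probability at least $1/3$. This proves the first statement.

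For the second, use (R3) and Markov's inequality. With average ratio $\rho$ we get $\Pr[d(T)\ge\varepsilon m/4]\le1/10$. With typical ratio $\rho$ we get $\Pr[\rho\cdot opt\ge\varepsilon m/4]\le1/10$, so $d(T)<\varepsilon m/4$ with probability at least $1/2-1/10$. □

### 2.2. Bidirected graphs

The first reduction attaches to every edge of $H$ a block that is likely to demand all colors, and likely to be spanned at no cost when all colors are offered.

Let $s$ be an integer larger than a suitable constant, and write $V=\{y_1,\dots,y_{|V|}\}$. We construct the following graph and then make it bidirected.

- It contains $r$, the nodes of $V$, and sets $S_0,S_1,\dots,S_{|V|}$ of $ks$ new nodes each. The root is joined to all of $S_0$. For $i\ge1$, every node of $S_i$ is joined to $y_i$ and to all of $S_{i-1}$.
- For each $e\in E$ it contains a clique $K_e$ of $s$ new nodes, each joined to all nodes of $e$. Every $v\in K_e$ has a private neighbor $v'$ of degree one. The clique and these neighbors form the *block* of $e$.

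We have $n=\Theta(sm)$, and the maximum degree is at most $\kappa s$ for a constant $\kappa$.

Call $e$ exceptional if some color does not appear on the arcs $(v,v')$, $v\in K_e$. These events are independent and have probability at most $kq^s\le\varepsilon/8$, so (R1) holds.

To verify (R2), take any spanning arborescence $T$ and label the nodes of $V$ by their colors in $T$. Suppose that $e$ misses color $a$ and is not exceptional, and choose $v\in K_e$ with $c(v,v')=a$. The path of $T$ to $v'$ ends with $(v,v')$. Its last node outside the block belongs to $e$, and so has a color other than $a$. Hence some change has its head in the block. The blocks are disjoint, and (R2) follows from Lemma 1.

For (R3), we associate a spanning arborescence $T(\varphi)$ with every labeling $\varphi$. First give each node other than $r$ a *target* color $\tau$:

- $\tau(u)=c(r,u)$ for $u\in S_0$;
- in each $S_i$ with $i\ge1$, every color is the target of $s$ nodes fixed in advance;
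- $\tau(y)=\varphi(y)$ for $y\in V$;
- $\tau(v)=\tau(v')=c(v,v')$ for $v\in K_e$.

An arc $(u,v)$ *fits* if $\tau(u)=c(u,v)=\tau(v)$.

In $T(\varphi)$, the nodes of $S_0$ are entered from $r$, and each $v'$ from $v$. For $i\geq1$, the nodes of $S_i$ are entered from $S_{i-1}$, and $y_i$ from $S_i$, by a fitting arc whenever there is one. A node $v\in K_e$ is entered by a fitting arc from $e$ if possible, and is then called *direct*. Otherwise it is entered by a fitting arc from a direct node of $K_e$ or, failing that, by any arc from $e$. Ties are broken by a fixed order of the arcs. These choices create no cycle.

Next we define *lucky* nodes, without reference to $\varphi$. The root, the nodes of $S_0$ and the nodes $v'$ are always lucky. In addition:

- $v\in S_i$, $i\ge1$, is lucky if it has a fitting arc from $S_{i-1}$;
- $y_i$ is lucky if for every color $a$ some $u\in S_i$ has $\tau(u)=c(u,y_i)=a$;
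- $v\in K_e$ is lucky if for every $y\in e$ some $u\in K_e\setminus\{v\}$ has $c(y,u)=\tau(u)=c(u,v)=\tau(v)$.

If $e$ is not deficient, every lucky $v\in K_e$ is entered by a fitting arc. Indeed, choose $y\in e$ with $\varphi(y)=\tau(v)$. The corresponding node $u$ is direct and $(u,v)$ fits. Lucky nodes of $V$ and of $S_i$, $i\geq 1$, are also entered by fitting arcs, and every arc $(v,v')$ fits. A node that is entered by a fitting arc, or lies in $S_0$, has its target color. Finally, no arc of $T(\varphi)$ leaves a block. We obtain:

- **(P)** If an arc with two lucky ends is a change of $T(\varphi)$, then its head lies in the block of a deficient edge.

Each definition of luck imposes at most $h$ requirements. Each requirement has at least $s-1$ candidates $u$, which succeed independently with probability at least $k^{-3}$ (for $v\in K_e$, condition on $c(v,v')$ first). So a node is unlucky with probability at most $h\exp(-(s-1)/k^3)$. If $R$ is the number of arcs of $G$ with an unlucky end, then for large $s$
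$$\mathbb E[R]\le 2\kappa s\,n\,h\exp\!\Big(-\frac{s-1}{k^3}\Big)\le m\exp\!\Big(-\frac{s}{2k^3}\Big).\tag{2}$$
If $\sigma$ satisfies the formula, Lemma 1 and (P) give $d(T(\varphi_\sigma))\le R$. Thus (R3) holds with $\eta=\exp(-s/(2k^3))$.

**Theorem 1.** *There are constants $\gamma,\Delta_0,K>0$ such that, unless* NP = RP, *the following hold for* MinCCA *with random colors.*

*(a) For every fixed $\Delta\ge\Delta_0$, no algorithm has average or typical ratio $2^{\gamma\Delta}$ on bidirected graphs of degree at most $\Delta$.*

*(b) For no function $f$ does an algorithm achieve*
$$d(T)\le f(n)\cdot opt+\gamma\,\frac{n}{\log n}$$
*with probability at least $1/2$ on every bidirected graph of degree at most $K\log n$.*

*Proof.* For (a), take $s=\lfloor\Delta/\kappa\rfloor$. If $\gamma$ is small and $\Delta_0$ is large, then $2^{\gamma\Delta}\eta\le\varepsilon/40$ and Lemma 2 applies.

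For (b), take $s=\lceil4k^3\ln m\rceil$. Then $n=\Theta(m\log m)$, the degree is $O(\log n)$, and $\gamma n/\log n<\varepsilon m/4$ for small $\gamma$. For a satisfiable formula, (2) shows that $opt=0$ with probability at least $1-1/m$. The algorithm would therefore return $d(T)<\varepsilon m/4$ with probability at least $1/2-1/m$, and Lemma 2 applies again. □

None of the events that define luck or exceptional edges involves two opposite arcs. Theorem 1 therefore also holds for undirected graphs with one random color per edge.

### 2.3. Bounded in-degree

The second reduction has small gadgets, called tests. A test detects a missing color only with probability $2^{-O(\Delta)}$, and we compensate by repeating it. In return, when the formula is satisfiable, a test causes a change with probability only $q^{\Delta^2-O(\Delta)}$.

Let $\Delta$ be larger than a suitable constant, and put
$$g=\Big\lfloor\frac{\Delta-1}{h}\Big\rfloor,\quad t=hg,\quad M=\Big\lceil\frac{2kt}{\varepsilon}\Big\rceil,\quad \pi=k^{-t}q^{\,t+h(\Delta-1)},\quad L=\Big\lceil\frac1\pi\ln\frac{8k2^M}{\varepsilon}\Big\rceil .$$
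Then $\Delta-h\le t\le\Delta-1$, $M=O(\Delta)$ and $L=2^{O(\Delta)}$. The digraph $G$ consists of the following parts.

- Take the nodes of $M$ disjoint copies of $H$, and call them *core* nodes. Every core node $y$ has $\Delta-1$ private in-neighbors $y'$, each of which has $\Delta-1$ private in-neighbors $y''$.
- For each $e\in E$ and each set $I$ of $t$ of the $M$ copies of $e$, there are $L$ *tests*, on disjoint sets of new nodes. Split $I$ into $h$ groups of $g$ copies. A test has a *terminal* $v$ and, for each group $j$, a set $W_j$ of $\Delta-1$ nodes and a set $U_j$ of $g$ nodes. We add all arcs from the core nodes of group $j$ to $W_j$, from $W_j$ to $U_j$, and from $U_j$ to $v$.
- The root has an arc to every other node except the terminals.

The digraph is acyclic and all in-degrees are at most $\Delta$. Every node other than $r$ has out-degree $2^{O(\Delta)}$, and $m\le n\le 2^{O(\Delta)}m$.

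**Theorem 2.** *There are constants $\beta,\Delta_0$ such that, for every fixed $\Delta\ge\Delta_0$ and unless* NP = RP, *no algorithm for* MinCCA *with random colors has average or typical ratio*
$$\lambda^{\Delta^2-\beta\Delta}$$
*on digraphs of in-degree at most $\Delta$. This holds even for acyclic digraphs in which every node other than the root has out-degree at most $2^{\beta\Delta}$.*

*Proof.* By Lemma 2 it suffices to verify (R1)–(R3) with $\eta=q^{\Delta^2-O(\Delta)}$.

*Property (R1).* A test is *$a$-critical* if all $t$ arcs entering its terminal have color $a$, and none of the $t+h(\Delta-1)$ arcs from $r$ into the test has color $a$. This has probability $\pi$. Call $e$ exceptional if, for some $I$ and $a$, none of the $L$ tests of $(e,I)$ is $a$-critical. These events depend on disjoint sets of arcs, and each has probability at most $k2^M\exp(-\pi L)\le\varepsilon/8$.

*Property (R2).* Let the formula be far. Take any spanning arborescence $T$ and label the core nodes by their colors in $T$. By Lemma 1 at least $\varepsilon mM$ edge copies are deficient. Hence at least $\varepsilon m/2$ edges $e$ have at least $\varepsilon M/2\ge kt$ deficient copies each. For each such $e$, some set $I$ of $t$ copies misses a common color $a$.

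If $e$ is not exceptional, choose an $a$-critical test of $(e,I)$. The path of $T$ to its terminal enters the test either by a root arc whose color is not $a$, or from a core node whose color is not $a$. The path ends with an arc of color $a$. So some change has its head in this test, and (R2) follows.

*Property (R3).* Let $\sigma$ satisfy the formula, and use the labeling $\varphi=\varphi_\sigma$ on all copies of $H$. Call a core node $y$ *supplied* if some path $r,y'',y',y$ has all three arcs of color $\varphi(y)$.

Put $\theta=(1-k^{-2})^{\Delta-1}$ and $p=q^{\Delta-1}$. Such a path exists through a given $y'$ with probability $(1-\theta)/k$, independently for different $y'$. Since $\theta\Delta\to0$, for large $\Delta$ we have
$$\Pr[y\text{ is not supplied}]=\Big(q+\frac\theta k\Big)^{\Delta-1}\le p\exp(\theta\Delta)\le2p .$$
An edge copy is *spoiled* if one of its nodes is not supplied. The $t$ copies attached to a test are disjoint. They are therefore spoiled independently, each with probability at most $2hp$.

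A test *succeeds* if, for some supplied $y$ and some $j$, there is a path $y,w,u,v$ with $w\in W_j$ and $u\in U_j$ whose three arcs have color $\varphi(y)$. Fix a test. Condition on the colors that determine which nodes are supplied, and on the colors of the arcs entering $v$. Let $i_j$ be the number of spoiled copies in group $j$, and let $i=\sum_j i_j$. The test succeeds if, for some $j$, some $w\in W_j$ satisfies both of the following conditions.

1. For every color $a$, there is a supplied in-neighbor $y$ of $w$ with $\varphi(y)=c(y,w)=a$.
2. For some $u\in U_j$, we have $c(w,u)=c(u,v)$.

Each unspoiled copy contains a supplied node of every label, so the first condition fails with probability at most $kq^{g-i_j}$. The second fails with probability $q^g$. Under our conditioning, different nodes $w$ depend on disjoint sets of arcs. The conditional probability that the test fails is thus at most
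$$\prod_{j=1}^h\big((k+1)\,q^{\,g-i_j}\big)^{\Delta-1}=(k+1)^{h(\Delta-1)}\,p^{\,t-i}.$$
In $p^{\,t-i}$, an unspoiled copy contributes a factor $p$ and a spoiled copy a factor 1. By independence, $\mathbb E[p^{\,t-i}]\le(p+2hp)^t$. Consequently
$$\Pr[\text{the test fails}]\le(k+1)^{h(\Delta-1)}(2h+1)^t\,q^{(\Delta-1)t}=q^{\Delta^2-O(\Delta)}.\tag{3}$$

Now choose one path $r,y'',y',y$ as above for each supplied node, and one path $y,w,u,v$ for each successful test. Enter the terminal of each failed test by any arc, and enter all remaining nodes from $r$. Every node other than $r$ is entered once and $G$ is acyclic, so this is a spanning arborescence. Only arcs entering the terminals of failed tests can be changes. There are at most $2^MLm=2^{O(\Delta)}m$ tests, so (3) gives (R3). □

## 3. Heuristics and Bounds

A local lower bound on $opt$ shows that the leading term in Theorem 2 is the right one.

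Let $N'$ be the set of nodes at distance at least two from $r$, and put $n'=|N'|$. Call $v\in N'$ *blocked* if all arcs entering $v$ have color 1, while no arc entering an in-neighbor of $v$ has color 1. In every spanning arborescence, the arc entering a blocked node is a change. The number $LB$ of blocked nodes is therefore a lower bound on $opt$.

**Theorem 3.** *On digraphs of in-degree at most $\Delta$ with random colors, returning a breadth-first arborescence $T$ gives average ratio $k^\Delta\lambda^{\Delta^2}$. If, moreover, every node other than $r$ has out-degree at most $\Lambda$, then $d(T)\le2k^\Delta\lambda^{\Delta^2}opt$ with probability $1-O(1/n')$, for fixed $\Delta$ and $\Lambda$.*

*Proof.* The arborescence $T$ contains all arcs leaving $r$, so $d(T)\le n'$. For $v$ to be blocked, at most $\Delta$ arcs must have color 1 and at most $\Delta^2$ other arcs must avoid it. Hence
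$$\mathbb E[opt]\ge\mathbb E[LB]\ge k^{-\Delta}q^{\Delta^2}n',$$
which proves the first statement.

Whether $v$ is blocked depends only on the arcs whose head is $v$ or an in-neighbor of $v$. This set of nodes excludes $r$, and so meets at most $(\Delta+1)(\Lambda+1)$ sets of the same kind. Thus $\operatorname{Var}(LB)\le(\Delta+1)(\Lambda+1)\,\mathbb E[LB]$. By Chebyshev's inequality, $LB\ge\mathbb E[LB]/2$ with probability $1-O(1/n')$. □

Unless NP = RP, the best average ratio for in-degree $\Delta$ is therefore $\lambda^{\Delta^2\pm O(\Delta)}$. The two bounds also match when the in-degree grows slowly.

**Corollary 1.** *Fix $\alpha>0$ and consider digraphs of in-degree at most $\sqrt{\alpha\log_\lambda n}$ with random colors. Breadth-first search has average ratio $n^{\alpha+o(1)}$. Unless* NP = RP, *no algorithm has average or typical ratio $n^{\alpha'}$ for a fixed $\alpha'<\alpha$, and if $\alpha>1$ no function of $n$ is attainable as a typical ratio.*

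*Proof.* The upper bound is Theorem 3. For the lower bounds, use the reduction of Section 2.3 with $\Delta=\lfloor\sqrt{\alpha\log_\lambda m}\rfloor$. It runs in polynomial time, with $m\le n\le m^{1+o(1)}$ and $\eta=n^{-\alpha+o(1)}$. If $\alpha>1$, satisfiable formulas give $\mathbb E[opt]=o(1)$, and hence $opt=0$ with probability $1-o(1)$. Both claims follow from Lemma 2. □

## 4. Formulations

The linear formulation of [4] has a binary variable $x_{uv}$ for each arc. It also has a variable $z_{uvw}$, standing for $x_{uv}x_{vw}$, for each pair of consecutive arcs with $v\ne r$. With all linking inequalities included, its relaxation is
$$\min\sum_{c(u,v)\ne c(v,w)}z_{uvw}\tag{4}$$
subject to $0\le x,z\le1$ and
$$\sum_{f\in\delta^+(X)}x_f\ge1\qquad(r\in X\subsetneq N),\tag{5}$$
$$\sum_u x_{uv}=1\qquad(v\ne r),\tag{6}$$
$$x_{uv}+x_{vw}-1\le z_{uvw},\qquad z_{uvw}\le x_{uv},\qquad z_{uvw}\le x_{vw},\tag{7}$$
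$$\sum_u z_{uvw}=x_{vw}\qquad((v,w)\in A,\ v\ne r).\tag{8}$$
Here $\delta^+(X)$ is the set of arcs leaving $X$. The computational progress in [4] is credited to (8), which results from multiplying (6) by a variable. We show that further multiplications cannot make the method efficient on all graphs with random colors.

### 4.1. Stronger relaxations

Let $\ell\ge3$. A linear inequality in $x$ and $z$ is *$\ell$-local* if, on spanning arborescences, its slack is a sum of nonnegative functions of at most $\ell$ arc variables each. The variable bounds and (6)–(8) are $\ell$-local, an equation being read as two inequalities with zero slack. So are the Max-Cut cycle inequalities also tried in [4], since triangulating a cycle writes each of them as a sum of triangle inequalities.

The relaxation $\mathrm{SA}(\ell)$ starts from (5) and all $\ell$-local inequalities. Following Sherali and Adams [12], multiply every constraint by every product of at most $\ell$ factors, each factor being a variable or one minus a variable. Then replace the square of each variable by the variable itself, and treat each monomial as a new variable.

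A *branching tree* is a binary tree in which every internal node fixes one variable $x_{uv}$ or $z_{uvw}$ to 0 in one child and to 1 in the other. At a leaf we solve $\mathrm{SA}(\ell)$, with the fixings added before the multiplication. The *bound* of the tree is the least value at a leaf. Branch-and-bound proves optimality only when this bound, rounded up, reaches $opt$.

### 4.2. A lower bound

A function of $\nu$ Boolean variables is a *$j$-junta* if it depends on at most $j$ of them. A *pseudo-expectation of order $j$* is a linear functional $\tilde{\mathbb E}$ on the span of the $j$-juntas such that $\tilde{\mathbb E}[1]=1$ and $\tilde{\mathbb E}[F]\ge0$ for every nonnegative $j$-junta $F$. We use the following consequence of the sum-of-squares lower bounds of Grigoriev [8] and Schoenebeck [11].

**Proposition 1** ([11]; see also [9, Theorem 1.2 and Remark 1.3]). *There is $\delta_0>0$ such that, with probability $1-o(1)$, a formula of $64\nu$ independent uniformly random clauses on $\nu$ variables has a pseudo-expectation of order at least $\delta_0\nu$ with $\tilde{\mathbb E}[\mathbf 1_{\Gamma\text{ false}}]=0$ for every clause $\Gamma$.*

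We need these formulas to be bounded and far. By the Chernoff bound, every assignment falsifies at least $4\nu$ clauses, except with probability $2^\nu\exp(-\nu)$. Delete all clauses containing a variable that occurs more than $B=64\cdot576$ times. By Markov's inequality, a given clause is deleted with probability at most $3\cdot192/B=1/64$. Hence, with probability at least $1/2$, at most $2\nu$ clauses are deleted. Discarding unused variables, we obtain for every large $\nu$ a $B$-bounded, $(1/32)$-far formula with $\Theta(\nu)$ clauses that keeps the pseudo-expectation.

**Theorem 4.** *There are constants $\gamma,\delta,\Delta_0>0$ with the following property. For every fixed $\Delta\ge\Delta_0$ there are arbitrarily large bidirected graphs of degree at most $\Delta$ on which, with probability $1-o(1)$ over the colors, $opt\ge\gamma n/\Delta$ and every branching tree for $\mathrm{SA}(\ell)$ with $Z$ leaves and*
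$$\ell+\log_2Z\le\delta n/\Delta$$
*has bound at most $2^{-\gamma\Delta}opt$. There are also graphs with $\Delta=\Theta(\log n)$ for which the same statement holds with bound zero.*

*Proof.* Apply the reduction of Section 2.2, with $s=\lfloor\Delta/\kappa\rfloor$, to the formula just obtained. Since $n/\Delta=\Theta(m)=\Theta(\nu)$, a small $\delta$ ensures
$$6\ell+3\log_2Z\le\delta_0\nu.\tag{9}$$
We first show that, for every coloring, the bound of every such tree is at most $R$.

*Locality.* Regard each variable of the formulation as a function of the assignment $\sigma$, by evaluating it on $T(\varphi_\sigma)$. The path from $r$ to any node depends only on the labels of one edge of $H$, and hence on at most three Boolean variables. Now $x_{uv}$ is determined by the path to $v$, and $z_{uvw}$ by the path to $w$, so both are 3-juntas. The slack of an $\ell$-local inequality is therefore a sum of nonnegative $3\ell$-juntas.

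The same is true of (5). Choose $v\notin X$, and let $\psi_f$ indicate that the arc $f$ lies on the path to $v$. Then
$$\sum_{f\in\delta^+(X)}x_f-1=\sum_{f\in\delta^+(X)}(x_f-\psi_f)+\Big(\sum_{f\in\delta^+(X)}\psi_f-1\Big),$$
and each term in parentheses is a nonnegative 6-junta. After multiplication by at most $\ell$ factors, every slack is thus a sum of nonnegative $6\ell$-juntas.

*Choosing a leaf.* Descend the branching tree while maintaining a 0–1 function $\omega$ with $\tilde{\mathbb E}[\omega]>0$, initially $\omega=1$. Suppose that the current node branches on the variable $\zeta$.

- If $\tilde{\mathbb E}[\omega\zeta]=0$, go to the child $\zeta=0$.
- If $\tilde{\mathbb E}[\omega(1-\zeta)]=0$, go to the child $\zeta=1$.
- Otherwise go to a child with at most half of the remaining leaves, and multiply $\omega$ by the indicator of its fixing.

The third case occurs at most $\log_2Z$ times, so the final $\omega$ depends on at most $3\log_2Z$ variables. By (9), the functional $\tilde{\mathbb E}'[F]=\tilde{\mathbb E}[\omega F]/\tilde{\mathbb E}[\omega]$ is a pseudo-expectation of order $6\ell$. Give each monomial of $\mathrm{SA}(\ell)$ its value under $\tilde{\mathbb E}'$. By locality, this satisfies all constraints of $\mathrm{SA}(\ell)$.

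It remains to check the fixings. If $F$ and $F'$ are 0–1 functions depending together on at most $\delta_0\nu$ variables, then
$$\tilde{\mathbb E}[F]=0\quad\Longrightarrow\quad\tilde{\mathbb E}[FF']=0,\tag{10}$$
because $0\le FF'\le F$. Write a fixing as $J=0$, where $J$ is $\zeta$ or $1-\zeta$. Just after the corresponding step we have $\tilde{\mathbb E}[\omega J]=0$. By (9) and (10), this remains true for the final $\omega$, and after multiplication by at most $\ell$ further factors. Our solution is therefore feasible at the leaf reached.

*The objective.* The function (4) is the sum, over all arcs $f$, of the indicator $\chi_f$ that $f$ is a change of $T(\varphi_\sigma)$. Each $\chi_f$ is a 3-junta, so $\tilde{\mathbb E}'[\chi_f]\le1$. Suppose that both ends of $f$ are lucky. By (P) and Lemma 1, either $\chi_f$ vanishes identically, or the head of $f$ lies in the block of some $e_\Gamma$ and $\chi_f\le\mathbf 1_{\Gamma\text{ false}}$. In both cases $\tilde{\mathbb E}'[\chi_f]=0$, by (10). The value at the leaf is thus at most $R$.

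*The random colors.* The formula is far, so (R2) and (1) give $opt\ge\varepsilon m/4=\Omega(n/\Delta)$ with probability $1-o(1)$. For fixed $\Delta$, the luck of a node depends on a bounded number of arcs, and each arc affects a bounded number of nodes. Hence $\operatorname{Var}(R)=O(n)$. By (2) and Chebyshev's inequality, $R\le2m\exp(-s/(2k^3))$ with probability $1-o(1)$. This gives the first statement. For the second, take $s=\lceil4k^3\ln m\rceil$ and $\Delta=\kappa s$. Then $R=0$ with probability at least $1-1/m$. □

## 5. Conclusions

Random colors do not remove the difficulty of MinCCA, even with two colors and uniform costs. Unless NP = RP, the way of generating instances used in [4] admits no approximation guarantee that holds with probability $1/2$ on every graph. Under the same assumption, the best average ratio for in-degree $\Delta$ is $(k/(k-1))^{\Delta^2\pm O(\Delta)}$. Unconditionally, on some bidirected graphs of bounded degree, a linear number of rounds of constraint multiplication still leaves exponentially many branching nodes.

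Three questions remain open. First, the sharp bound uses a root of unbounded out-degree; on bidirected graphs we only place the best average ratio between $2^{\Omega(\Delta)}$ and $2^{O(\Delta^2)}$. Second, our lower bounds need large degrees, so they do not decide the case of degree three or four, nor the particular library instances of [4]. Third, Theorem 4 does not cover general Gomory cuts, which the solver of [4] also generates.
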